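# A SHORT PROOF OF THE ERROR BOUND FOR AUTOMATIC REGULARIZATION UNDER STOCHASTIC NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract** - Let $Ax=y$ be an ill-posed equation in Hilbert spaces whose data carry deterministic noise or Gaussian white noise. A theorem of Bauer bounds the mean squared error obtained when the regularization parameter is chosen by Lepskij's rule, without knowledge of the smoothness of $x$.

We give a short, self-contained proof under the same hypotheses, with a better exponent in the remainder. If the rule stops too late, then one of three regularized solutions has both an exceptionally large noise term and an error at least that of the selected solution. This bounds the error for every realization of the noise, and Jensen's inequality finishes the proof.

The same argument applies when the noise behavior is only estimated. We also determine how reliable the estimate has to be.

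## 1. INTRODUCTION

Recovering the gravitational potential from satellite data is a typical problem in which inversion amplifies measurement errors. One computes regularized solutions $x_1^\delta,x_2^\delta,\dots$ with decreasing bias and increasing noise, and has to select one of them without knowing the bias. Lepskij's rule [10] takes the first one that agrees with all later ones up to a multiple of their noise level. For its use in inverse problems see [3, 4, 8, 12, 13].

Our subject is the main error bound of Bauer [1, Theorem 2.3]; see also Bauer and Pereverzev [4]. The proof in [1] divides the probability space according to the maximum of all normalized noise terms. Where this maximum is large, the selected solution is compared with the last candidate. Integrating the result takes a concentration inequality for Gaussian vectors [9], a union bound, the Cauchy–Schwarz inequality and a fourth moment of the maximum. Another classical route, used in statistics (see e.g. [6, proof of Theorem 2]), bounds the probability of stopping at each late index and combines it with higher moments of the error.

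We will need none of these steps. It is classical that a late stop implies a failed comparison. Our observation is that this one comparison also controls the *size* of the selected error, by a single noise term which itself exceeds the threshold. Hence the probability of a late stop never has to be estimated or separated from the error. Inequalities valid for every realization are familiar from the work of Goldenshluger and Lepski on different selection rules, e.g. [7]. We do not know an earlier occurrence of the present argument for the original rule.

The complete proof is in Section 2.2. Sections 2.3 and 2.4 derive the consequences drawn in [1], and Section 3 shows that the last of them needs a qualification.

## 2. SELECTION OF THE REGULARIZATION PARAMETER

### 2.1. Setting and Notation

Let $\mathcal X,\mathcal Y$ be real separable Hilbert spaces with orthonormal bases $\{u_i\}$, $\{v_i\}$, and let $Ax=\sum_i s_i\langle u_i,x\rangle v_i$ with $s_i\ge s_{i+1}>0$. The data are $y^\delta=Ax+\delta\xi$.

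**Definition 2.1 (Noise)**
*The noise is deterministic if $\xi\in\mathcal Y$ is fixed and $\|\xi\|\le1$. It is Gaussian white noise if $\langle y,\xi\rangle$ is linear in $y\in\mathcal Y$ and is a centered normal variable of variance $\|y\|^2$.*

A regularization method is a sequence of bounded linear maps $A_n^+:\mathcal Y\to\mathcal X$, such as $A_n^+=(A_n^*A_n)^{-1}A_n^*$ in [1]. It produces

$$x_n^\delta=A_n^+y^\delta=x_n^0+\delta\eta_n,\qquad \eta_n=A_n^+\xi .$$

Under white noise the coordinates $\langle u_i,\eta_n\rangle=\langle (A_n^+)^*u_i,\xi\rangle$ are centered normal variables. Under deterministic noise all expectations can be dropped. The hypotheses are those of [1].

**Assumption 2.1**
*There are decreasing functions $\rho>0$ and $\psi\ge 0$ on $[1,\infty[$, tending to zero, and a constant $c>0$ such that*

$$\rho(n+1)\ge c\rho(n),\qquad \mathbb E\|\eta_n\|^2\le\rho(n)^{-2},\qquad \|x-x_n^0\|\le\psi(n).$$

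We consider any $\delta>0$ for which $N=\rho^{-1}(\delta)$ and $n_0=(\psi\rho)^{-1}(\delta)$ are defined. The target accuracy and the corresponding index are

$$\Delta=\psi\big((\psi\rho)^{-1}(\delta)\big)=\frac{\delta}{\rho(n_0)},\qquad k=\lceil n_0\rceil .$$

We abbreviate

$$e_n=\|x-x_n^\delta\|,\qquad \sigma_n=\frac{\delta}{\rho(n)},\qquad Z_n=\rho(n)\|\eta_n\| .$$

Thus $\sigma_n$ increases, $\mathbb EZ_n^2\le1$ and $e_n\le\psi(n)+\sigma_nZ_n$. Since $\psi(n)\rho(n)\le\delta$ for $n\ge n_0$, and $\rho(k)\ge\rho(n_0+1)\ge c\rho(n_0)$, we have

$$e_n\le(1+Z_n)\sigma_n\quad(n\ge k),\qquad \sigma_n\le1\quad(n\le N),\qquad \sigma_k\le\Delta/c. \tag{1}$$

### 2.2. Regularization with Unknown Smoothness

The parameter is chosen as in [1, (13)]:

$$n_*=\min\big\{n\ge1:\ \|x_n^\delta-x_m^\delta\|\le4\kappa\sigma_m\ \text{ for all } m \text{ with } n<m<N\big\}. \tag{2}$$

We need one fact about the noise. It is a variant of a standard tail bound for weighted sums of squared normal variables; compare [5] and [2, Lemma 3.8].

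**Lemma 2.1**
*Under Gaussian white noise, $\mathbb E\big[Z_n^2\mathbf 1_{\{Z_n>t\}}\big]\le3\exp(-t^2/4)$ for all $t\ge0$.*

**Proof**
Parseval's identity gives $Z_n^2=\sum_iw_ig_i^2$ with standard normal, possibly dependent, $g_i$ and weights $w_i\ge0$ of sum at most $1$. The function $\Phi(u)=u\exp(u/4)$ is convex on $[0,\infty[$ and $\Phi(0)=0$. By Jensen's inequality,

$$\exp(t^2/4)\,Z_n^2\mathbf 1_{\{Z_n>t\}}\le\Phi(Z_n^2)\le\sum_iw_i\Phi(g_i^2).$$

Finally, $\mathbb E\,\Phi(g_i^2)=(2\pi)^{-1/2}\int_{\mathbb R}s^2\exp(-s^2/4)\,ds=2\sqrt2<3$. q.e.d.

**Theorem 2.2**
*Let Assumption 2.1 hold and let $n_*$ be given by (2) with $\kappa\ge1$. Then*

$$\mathbb E\|x-x_{n_*}^\delta\|^2\le C_1\,\rho^{-1}(\delta)\exp\Big(-\frac{\kappa^2}{4}\Big)+C_2\,\kappa^2\,\psi\big((\psi\rho)^{-1}(\delta)\big)^2, \tag{3}$$

*where $C_1=12$ for Gaussian white noise and $C_1=0$ for deterministic noise. One can take $C_2=36/c^2$ if $k<N$, and $C_2=(5+\psi(1))^2/c^2$ otherwise.*

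**Proof**
Suppose first that $k<N$, and fix a realization of the noise.

*Part 1: ($n_*\le k$)*
By (2) and (1),

$$e_{n_*}\le e_k+4\kappa\sigma_k\le(1+Z_k+4\kappa)\,\Delta/c. \tag{4}$$

*Part 2: ($n_*>k$)*
The index $n_*-1$ was rejected, so $\|x_{n_*-1}^\delta-x_m^\delta\|>4\kappa\sigma_m$ for some $m$ with $n_*\le m<N$. Among the three indices $n_*-1$, $n_*$, $m$, let $j$ be one with the largest error. Then $k\le j\le m$, and (1) gives

$$4\kappa\sigma_j\le4\kappa\sigma_m<e_{n_*-1}+e_m\le2e_j\le2(1+Z_j)\sigma_j. \tag{5}$$

Hence $Z_j>2\kappa-1\ge\kappa$, and $e_{n_*}\le e_j\le1+Z_j\le2Z_j$.

Together the two parts show that, for every realization,

$$e_{n_*}^2\le(1+Z_k+4\kappa)^2\frac{\Delta^2}{c^2}+4\sum_{k\le j<N}Z_j^2\mathbf 1_{\{Z_j>\kappa\}}. \tag{6}$$

Now take expectations. From $\mathbb EZ_k^2\le1$ we get $\mathbb E(1+Z_k+4\kappa)^2\le(2+4\kappa)^2\le36\kappa^2$. Under white noise the last term of (6) contributes at most $12N\exp(-\kappa^2/4)$ by Lemma 2.1. Under deterministic noise it vanishes, because $Z_j\le1$. This proves (3).

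In the degenerate case $k\ge N$ we have $1\le\sigma_k\le\Delta/c$. Let $M$ be the largest integer below $N$, or $M=1$ if $N=1$. Then $n_*\le M$, so $e_{n_*}\le e_M+4\kappa\sigma_M\le\psi(1)+Z_M+4\kappa$. Therefore $\mathbb Ee_{n_*}^2\le(5+\psi(1))^2\kappa^2\le C_2\kappa^2\Delta^2$. q.e.d.

**Remark**
Theorem 2.3 of [1] is (3) with the larger factor $\exp(-\kappa^2/16)$, so it follows in full. Part 1 is Lepskij's usual argument. The simplification comes from the choice of $j$ in Part 2.

### 2.3. Convergence Rates

From now on we consider ordinarily ill-posed problems with finite smoothness and Gaussian white noise. As in [1, Section 2.4], this means $\rho(n)=n^{-a}$ and $\psi(n)=n^{-r}$ with $a,r>0$. Then we can take $c=2^{-a}$, and

$$N=\delta^{-1/a},\qquad \Delta=\delta^{r/(r+a)}\ge\delta .$$

We write $L=\ln\delta^{-1}$ and take $\delta$ so small that $k<N$. The next statement contains Lemma 2.4 and Corollary 2.5 of [1].

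**Corollary 2.3**
*If $\kappa=4\chi L\ge1$, then*

$$\mathbb E\|x-x_{n_*}^\delta\|^2\le12\,\delta^{-1/a+4\chi^2L}+16C_2\chi^2L^2\Delta^2 .$$

*In particular, $\sqrt{\mathbb E\|x-x_{n_*}^\delta\|^2}=O(L\Delta)$ as $\delta\to0$ for each fixed $\chi>0$.*

**Proof**
Substitute $\kappa$ in (3). The exponent $-1/a+4\chi^2L$ exceeds $2$ for small $\delta$. q.e.d.

### 2.4. Regularization with Unknown Smoothness and Estimated Noise

If the noise behavior is estimated, the threshold at index $m$ is wrong by a random factor $\chi(m)>0$. Following [1, (34)], we therefore replace $\kappa$ in (2) by $\kappa_m=4L\chi(m)$. Expectations now refer to both $\xi$ and $\chi$.

**Assumption 2.2**
*For every $m<N$ and $\tau\ge1$, both $\mathbb P\{\chi(m)>\tau\}$ and $\mathbb P\{\chi(m)^{-1}>\tau\}$ are at most $c_1\exp(-c_2(\tau-1))$.*

Unlike [1], we allow any dependence between $\chi$ and $\xi$.

Theorem 2.6 of [1] asserts the rate $L\Delta$ when $c_2$ can be chosen sufficiently large, independently of $\delta$. However, the last step of [1, (45)] requires $c_2$ to grow at least like $L$. We show that a fixed $c_2$ does suffice for the method on which [1] concentrates, the spectral cut-off

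$$A_n^+y=\sum_{i\le d(n)}s_i^{-1}\langle v_i,y\rangle u_i,\qquad 1\le d(1)<d(2)<\cdots .$$

For arbitrary methods growth like $\sqrt L$ suffices, and by Section 3 this order cannot be lowered.

**Theorem 2.4**
*Let Assumptions 2.1 and 2.2 hold in the setting of Section 2.3, and put $b=2+1/a$. Suppose that either*

- *(a) the method is the spectral cut-off and $c_2\ge b$, or*
- *(b) the method is arbitrary and $c_2\ge b^{3/2}\sqrt L$.*

*Then for small $\delta$, with $C$ depending only on $a$, $r$ and $c_1$,*

$$\sqrt{\mathbb E\|x-x_{n_*}^\delta\|^2}\le C\,(\ln\delta^{-1})\,\psi\big((\psi\rho)^{-1}(\delta)\big).$$

**Proof**
Assume $L\ge b$. Put $t=2$ in case (a) and $t=2\sqrt{bL}$ in case (b). In both cases $2\le t\le2L$ and $c_2\ge bt/2$.

Each of (4) and (5) concerns one realization and uses only one threshold. So if $n_*\le k$, then (4) holds with $\kappa_k$. If $n_*>k$, then (5) holds with $\kappa_m$ and yields indices $k\le j\le m<N$ with

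$$2\kappa_m<1+Z_j,\qquad e_{n_*}\le1+Z_j .$$

If $Z_j>t$, then $e_{n_*}\le2Z_j$. Otherwise $e_{n_*}\le2t$ and $\kappa_m<t$. Hence

$$\mathbb Ee_{n_*}^2\le\frac{\Delta^2}{c^2}\,\mathbb E(1+Z_k+4\kappa_k)^2+4t^2\sum_{m<N}\mathbb P\{\kappa_m<t\}+4\sum_{k\le j<N}\mathbb E\big[Z_j^2\mathbf 1_{\{Z_j>t\}}\big]. \tag{7}$$

The first term is $O(L^2\Delta^2)$, because $c_2\ge1$ gives

$$\mathbb E\chi(k)^2\le1+\int_1^\infty2\tau c_1\exp(1-\tau)\,d\tau=1+4c_1 .$$

For the second term apply Assumption 2.2 with $\tau=4L/t$. Since $\tau-1\ge2L/t$, we get $\mathbb P\{\kappa_m<t\}\le c_1\delta^b$. As $N\delta^b=\delta^2\le\Delta^2$, this term is at most $16c_1L^2\Delta^2$.

In case (b) the third term is at most $12N\delta^b\le12\Delta^2$ by Lemma 2.1, and we are done.

In case (a) we use the usual Chernoff argument. Here $Z_j^2=\sum_{i\le d(j)}w_ig_i^2$, where the $g_i=\langle v_i,\xi\rangle$ are independent and the weights $w_i=\rho(j)^2s_i^{-2}$ have sum at most $1$. The largest weight $w=w_{d(j)}\le 1$ satisfies $w\le4^a/j$, because

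$$j\,s_{d(j)}^{-2}\le\sum_{d(j)<i\le d(2j)}s_i^{-2}\le\rho(2j)^{-2}.$$

From $(1-u)^{-1/2}\le\exp(u)$ on $[0,1/2]$ we obtain

$$\mathbb E\exp\Big(\frac{Z_j^2}{4w}\Big)=\prod_i\Big(1-\frac{w_i}{2w}\Big)^{-1/2}\le\exp\Big(\frac1{2w}\Big).$$

The function $u\exp(-u/(4w))$ decreases for $u\ge4$, so

$$\mathbb E\big[Z_j^2\mathbf 1_{\{Z_j>2\}}\big]\le4\exp\Big(-\frac1w\Big)\,\mathbb E\exp\Big(\frac{Z_j^2}{4w}\Big)\le4\exp\Big(-\frac{j}{2\cdot4^a}\Big).$$

The sum over $j\ge k$ is exponentially small in $k$, hence $O(k^{-2r})$. Finally $k^{-2r}=\psi(k)^2\le\Delta^2$. q.e.d.

## 3. AN EXAMPLE

We show that Theorem 2.6 of [1] cannot hold for arbitrary methods if $c_2$ is read as a fixed constant.

**Proposition 3.1**
*There are a problem and a method satisfying Assumption 2.1, with $a=2$ and any $r>0$, which have the following property. Whenever $1\le c_2=o(\sqrt L)$, there is a factor $\chi$, independent of $\xi$ and satisfying Assumption 2.2 with $c_1=1$, for which $\mathbb E\|x-x_{n_*}^\delta\|^2\ge\delta^{o(1)}$ as $\delta\to0$.*

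**Proof**
Take $s_i=2/i$ and $x=u_1$. Let $A_n$ be the restriction of $A$ to the span of $u_1,\dots,u_n$ and $u_{n^2}$, and let $A_n^+=(A_n^*A_n)^{-1}A_n^*$. Then $x_n^0=x$ and $\mathbb E\|\eta_n\|^2\le(n^3+n^4)/4\le n^4$.

For all $m$ let $\chi(m)=\chi\le1$ be independent of $\xi$, with $\mathbb P\{\chi^{-1}>\tau\}=\exp(-c_2(\tau-1))$ for $\tau\ge1$. Put $q=(c_2L)^{1/3}$. For small $\delta$ we have $1\le q\le L$ and

$$\mathbb P\{\chi\le q/L\}\ge\exp(-c_2L/q)=\exp(-q^2).$$

Let $M\ge2$ be the largest integer below $N$, so that $\sigma_M=M^2/N^2\ge1/4$, and put $g=\langle v_{M^2},\xi\rangle$. The coefficient of $u_{M^2}$ is $\sigma_Mg/2$ in $x_M^\delta$. It is zero in $x$ and in every $x_n^\delta$ with $n<M$.

If $\chi\le q/L$ and $|g|>32q$, then $\sigma_M|g|/2>16q\sigma_M\ge4\kappa_M\sigma_M$. So every $n<M$ is rejected, $n_*=M$, and $e_{n_*}\ge1$. Consequently

$$\mathbb Ee_{n_*}^2\ge\exp(-q^2)\,\mathbb P\{32q<g<33q\}\ge\frac1{\sqrt{2\pi}}\exp\Big(-q^2-\frac{(33q)^2}2\Big).$$

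Since $q^2=o(L)$, the right side is $\delta^{o(1)}$. q.e.d.

## 4. DISCUSSION AND OUTLOOK

The main theorem rests on inequality (6), whose proof uses only monotonicity and the triangle inequality. It therefore holds in any normed space and for any noise distribution. For example, if Gaussianity is replaced by $\mathbb EZ_n^p\le K$ for some $p>2$, then (6) gives (3) with the remainder $4KN\kappa^{2-p}$.

As in [1], Theorem 2.2 requires $\kappa\ge1$, so it does not explain the success of $\kappa=0.25$ in the experiments reported there. The logarithm in the rates comes from the prescribed size of $\kappa$. For modified rules which avoid it under additional assumptions, see [2, 11].
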